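\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Truthful Collaboration in Heterogeneous Federated Learning\\ Needs Doubly Exponential Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients with heterogeneous data can profit from altering their updates in federated learning (FL), and payments have been proposed as a remedy. We determine how large these payments must be in the model of Chakarov et al.\ (2024), where $N$ clients run $T$ rounds of FedSGD on smooth, strongly convex objectives and may amplify their gradients or add noise to them. To limit the gain from manipulation to $\eps\le c/N$, the best budget-balanced rule charges a truthful client $\Theta(Z+Z^{2^T-1})$ in the worst case, where $Z=1/(N^2\eps)$ and the other parameters are fixed. The lower bound covers every rule computed from the clients' messages, already in one dimension. For clients who care only about their own loss, the exact exponent is $2^{T-1}-1$. If clients may also turn their gradients, it is $2^T-1$ for both kinds of reward, even for infinitely differentiable objectives. The cause is that a deviation changes the client's later payments. This effect invalidates the earlier incentive guarantee as stated, and our upper bound repairs it at optimal cost.
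\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains one model from the gradient updates of many clients \citep{mcmahan}. When the clients' data differ, so do the models they prefer, and a client can pull the outcome toward her own optimum by modifying her updates.

\citet{chakarov} model this as a game in which clients may amplify their gradients and add noise. They propose to charge each client for the squared norm of her message and to redistribute the proceeds. The rule needs no extra communication and balances the budget. However, it also charges honest clients, since a large gradient may simply reflect unusual data. With their coefficients, the charge is inversely proportional to the tolerated gain from lying and at most exponential in the number of rounds. One might hope that a better rule, or a better analysis, would remove this exponential factor.

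We show that the true worst-case cost is doubly exponential, whichever rule is used. Adding a little noise in one round has a second-order price, but it can have a first-order effect on the client's next gradient, and hence on her next payment. Each round must therefore be protected by roughly the square of the penalty used in the round after it.

\subsection{Main contributions}

Let $\eps$ be the tolerated gain from manipulation and let $Z=1/(N^2\eps)$.
\begin{itemize}
\item We prove that the optimal worst-case payment is $\Theta(Z+Z^{2^T-1})$. The coefficients of \citet{chakarov} are of order $Z$. This order is optimal when $\eps$ is between the scales $N^{-2}$ and $N^{-1}$, and no rule attains it when $\eps\ll N^{-2}$.
\item We find the exact exponents for clients who only minimize their own loss, and for the directional strategies of \citet{chakarov}. All of them grow as $2^T$. For directional strategies we also show that training for longer does not remove the obstruction.
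\item We give a two-round counterexample to Theorem 5.1 of \citet{chakarov}. We then show that their rule, with different coefficients, is approximately incentive compatible, has approximately truthful best responses, and has optimal cost for Lipschitz rewards.
\end{itemize}

\subsection{Related work}

\paragraph{Payments against gradient manipulation.}
The closest work is \citet{chakarov}, from which we take the model and the form of the rule in our upper bound. It builds on \citet{dorner}, who penalize competing clients for adding noise in homogeneous SGD. Both papers compare a manipulated trajectory with a truthful one, as our upper bound does. \citet{chen} study scaling and noise in a protocol without a server, and note that their payments increase as the tolerated gain decreases. \citet{zhang} approximate VCG payments by running additional training phases. The last two protocols differ from ours, and we make no claim about them.

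These works analyze particular mechanisms. We know of no earlier lower bound on the payments of all rules in this game.

\paragraph{Restricted misreports.}
Mechanisms for agents who can tell only certain lies go back to \citet{green}. Adding incentive constraints along a path of types is the method of \citet{rochet}. Our contribution is to construct a doubly exponentially long profitable path among the transcripts of FedSGD.

\paragraph{Related techniques.}
A random or orthogonal step of length $\eta$ increases a squared norm by only $\eta^2$ on average. This is the basis of balancing games \citep{spencer} and of the game for motion by curvature of \citet{kohn}, and our quadratic potential is in the same spirit. Repeated squaring also drives Khachiyan's example of convex quadratic inequalities with doubly exponential solutions; see \citet{pataki}.

\section{Preliminaries}

\subsection{FL setup and protocol}

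\paragraph{Learning setup.}
Fix $0<m<H$, positive numbers $G,\zeta,L$, and $\sigma,\rho\ge0$. There are $N\ge2$ clients and a loss $f(\theta;z)$ that is convex and $H$-smooth in $\theta\in\RR^d$. Client $i$ has a distribution $\mathcal D_i$, and her objective $F_i(\theta)=\E_{z\sim\mathcal D_i}f(\theta;z)$ is $m$-strongly convex. Her stochastic gradient $g_i(\theta)=\nabla f(\theta;z)$ uses a fresh independent sample in each round. It is unbiased, with variance $V_i(\theta)=\E\norm{g_i(\theta)-\nabla F_i(\theta)}^2\le\sigma^2$. Write $F=\frac1N\sum_iF_i$.

\paragraph{FL protocol.}
The server fixes $\theta_1$ and step sizes $1/H\ge\gamma_1\ge\dots\ge\gamma_T>0$. In round $t$ it receives messages $m^1_t,\dots,m^N_t$ and sets
\[
\theta_{t+1}=\theta_t-\frac{\gamma_t}{N}\sum_i m_t^i .
\]
Client $i$ is \emph{truthful} if she always sends $g_i(\theta_t)$. The \emph{transcript} is the list of all $NT$ messages.

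\subsection{Heterogeneity assumptions}

\begin{assumption}\label{ass}
We have $\norm{\nabla F(\theta_1)}\le G$, and for all $i,j,\theta$,
\[
\bigl|\norm{\nabla F_i(\theta)}^2-\norm{\nabla F(\theta)}^2\bigr|\le\zeta^2,
\qquad |V_i(\theta)-V_j(\theta)|\le\rho^2 .
\]
\end{assumption}

The displayed conditions are those of \citet{chakarov}. The parameter $G$ replaces the gradient norms that appear in their payment bound. An \emph{instance} is a choice of $f$ and $\mathcal D_1,\dots,\mathcal D_N$ with all the properties in this section.

\section{Motivating example}\label{sec:example}

The rule of \citet{chakarov} charges client $i$ the sum over $t$ of
\begin{equation}\label{eq:rule}
p_t^i=C_t\Bigl[\norm{m_t^i}^2-\frac1{N-1}\sum_{j\ne i}\norm{m_t^j}^2\Bigr].
\end{equation}
For a tolerance that we call $\tau$, they take
\[
C_t=\frac{\sqrt{2\mathcal C_t}\,\gamma_tL}{N\tau},\qquad
\mathcal C_t=\prod_{l=t+1}^T2(1-2\gamma_lm+\gamma_l^2H^2).
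\]
Their Theorem 5.1 states that a client with an $L$-Lipschitz reward then gains at most $\frac{\sqrt2L\tau}{N}\sum_t\gamma_t\sqrt{\mathcal C_t}$ by deviating.

\begin{example}
Let $N=T=2$, $d=1$, $m=1$, $H=3$, $\theta_1=4$ and $\gamma_1=\gamma_2=1/4$. Gradients are exact, with
\[
F_1'(\theta)=2\theta+\max\{0,1-|\theta-2|\},\qquad F_2'(\theta)=2\theta .
\]
The truthful messages are $(8,8)$ and then, at $\theta_2=2$, $(5,4)$.

Suppose client 1 sends $8\pm\frac12$ in the first round, with a fair random sign, and is truthful in the second. Her expected first payment rises by $C_1/4$. With $s=1/16$, the model moves to $2\mp s$ and the second messages become $(5-s\mp2s,\;4\mp2s)$. Her expected second payment therefore falls by $C_2(10s-s^2)=\frac{159}{256}C_2$. Since $C_1=\sqrt{17/8}\,C_2<\frac32C_2$, she saves more than $C_2/5>L/(30\tau)$ in total.

The stated bound on her gain is less than $L\tau/2$. With a constant reward it fails for every $\tau\le1/4$.
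\end{example}

The gap lies in Appendix E of that paper, which accounts for the effect of a deviation on the payment of the same round only. The example also suggests the size of the correction. Noise of size $b$ in round $t$ costs $C_tb^2$ and can save about $C_{t+1}b/N$. Keeping the difference below $\eps$ requires $C_t\gtrsim C_{t+1}^2/(N^2\eps)$. This heuristic concerns only rule~\eqref{eq:rule}. Our main result is that no function of the transcript does better.

\section{Game-theoretic framework}

\paragraph{Action spaces.}
Write $g=g_i(\theta_t)$. Let $\xi$ be fresh independent noise, of any law with $\E\xi=0$ and $\E\norm\xi^2=1$. We consider two action spaces from \citet{chakarov}.
\begin{itemize}
\item A \emph{noisy} strategy sends $ag+b\xi$ with $a\ge1$ and $b\ge0$. The pair $(a,b)$ may be random and may depend on earlier rounds.\footnote{Their definition says $|a|\ge1$, while their analysis uses $a\ge1$. Our lower bounds need only $a=1$.}
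\item A \emph{directional} strategy may replace $ag$ by any $\tilde g$ with $\inner{\tilde g}{g}\ge\norm g^2$. Whenever we discuss these strategies, we assume $d\ge2$.
\end{itemize}
Both summands of a message must have finite second moments.

\paragraph{Utility and reward functions.}
Client $i$ has utility $R_i(\theta_{T+1})-p_i$, where $p_i$ is her total payment. With \emph{Lipschitz rewards}, $R_i$ is any $L$-Lipschitz function. With \emph{selfish rewards}, $R_i=-F_i$.

\paragraph{Desiderata.}
A \emph{payment rule} is any map from transcripts to vectors $(p_1,\dots,p_N)$. It may depend on $f$ and on all the parameters, but not on the private $\mathcal D_i$ and $R_i$. It need not be symmetric, continuous or additive over rounds. Randomized rules are covered by taking expectations. The rule is \emph{budget-balanced} if $\sum_ip_i=0$.

\begin{definition}[Incentive compatibility and cost]
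A rule is \emph{$\eps$-Bayesian incentive compatible} ($\eps$-BIC) if, for every instance and every permitted reward, no client can raise her expected utility by more than $\eps$ by deviating while the others are truthful. Its \emph{cost} is the supremum of $\E p_i$ over instances and clients when everyone is truthful. We write $P^*(\eps)$ for the infimum of the costs of budget-balanced $\eps$-BIC rules.
\end{definition}

\section{Theoretical results}

\subsection{Optimal payments}

\begin{theorem}[Optimal cost]\label{thm:main}
Fix $T\ge2$ and all parameters except $N$ and $\eps$. Let $n=T-1$ for noisy strategies with selfish rewards, and let $n=T$ for the other three combinations of strategies and rewards. There is $c>0$ such that, uniformly over $N\ge2$ and $0<\eps\le c/N$,
\[
P^*(\eps)=\Theta\bigl(Z+Z^{2^n-1}\bigr),\qquad Z=\frac1{N^2\eps}.
\]
\end{theorem}

Thus bounded payments can reduce the gain from lying to order $N^{-2}$ and no further. In particular, no exactly incentive compatible, budget-balanced rule has finite cost.

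The lower bounds use simple deviations, confined to a single round. In the noisy case, the client adds a fixed vector with a fair random sign, and the objectives have discontinuous second derivatives. In the directional case, she adds a fixed vector orthogonal to her gradient. There the objectives are infinitely differentiable, with bounds on their higher derivatives that do not depend on $\eps$, and the Lipschitz rewards can be taken linear.

\subsection{Dependence on the number of rounds}

The constants in Theorem~\ref{thm:main} depend on $T$. The next two results make this dependence explicit. Put
\[
\Delta=\min\Bigl\{m,\frac{H-m}2\Bigr\},\qquad h=m+\Delta,\qquad
S_t=\min\Bigl\{\zeta,\;G\prod_{l<t}(1-\gamma_lh)\Bigr\}.
\]

\begin{theorem}[Lower bound for every rule]\label{thm:lower}
Consider Lipschitz rewards and either action space. There is $c>0$, depending only on $H/m$, such that whenever
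\[
0<\eps\le\eps_0:=c\,(m\gamma_T)^3\frac{LS_T}{mN^2},
\]
every $\eps$-BIC rule with $\sum_ip_i\ge0$ has cost at least $N^2\eps\,(\eps_0/\eps)^{2^T}$.
\end{theorem}

\begin{theorem}[Corrected payment scheme]\label{thm:upper}
Consider Lipschitz rewards and either action space. Let $B^2=(H/m)^2\max\{G,\sigma\}^2+\zeta^2+\sigma^2$. For every $\eps>0$, rule~\eqref{eq:rule} with the coefficients~\eqref{eq:coeff} is budget-balanced and $\eps$-BIC, and its cost is at most
\[
\frac{(2\zeta^2+\rho^2)L}{4BH}\Bigl(3+\frac{4BL}{HN^2\eps}\Bigr)^{2^T-1}.
\]
Moreover, any strategy that does at least as well as truthfulness against truthful opponents satisfies $\E\norm{m_t^i-g_i(\theta_t)}^2\le(4HN\eps/L)^2$ in every round.
\end{theorem}

\paragraph{Discussion.}
We evaluate the threshold $\eps_0$ for two learning rates.

\begin{example}[Constant step size]
Let $\gamma_t=\gamma$ and $G=\zeta(1-\gamma h)^{1-T}$. The run is then just long enough for gradient descent on a quadratic of curvature $h$ to reduce the gradient from $G$ to $\zeta$. Here $\eps_0$ does not depend on $T$. For any fixed $\eps\le\eps_0/2$, the two theorems give $\log_2\log_2P^*(\eps)=T+O(\log T)$.
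\end{example}

\begin{example}[Decreasing step size]\label{ex:decay}
\citet{chakarov} use $\gamma_t=4/(m(t_0+t))$ with $t_0\ge4H/m$. Fix $t_0$ and $G$. Since $h\le2m$, we have $S_T=\Omega(T^{-8})$, and so $\eps_0=\Omega(N^{-2}T^{-11})$. A tolerance that is only polynomially small in $T$ already forces payments of $2^{\Omega(2^T)}$.
\end{example}

\subsection{Extension to long runs}

For fixed $G$, the threshold $\eps_0$ tends to zero as $T$ grows. One might therefore try to escape the lower bound by training for longer. Against directional strategies this fails.

\begin{theorem}[Long runs]\label{thm:long}
Consider Lipschitz rewards and directional strategies, with $d\ge5$. There is $c>0$, depending only on $H/m$, such that for every $1\le n\le T$,
\[
0<\eps\le\bar\eps_n:=c\,(m\gamma_n)^8\frac{LS_n}{mN^2}
\quad\Longrightarrow\quad
P^*(\eps)\ge N\eps\,(\bar\eps_n/\eps)^{2^n}.
\]
\end{theorem}

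For the schedule of Example~\ref{ex:decay} and large $Z$, this gives $P^*(\eps)\ge N\eps\,2^{2^n}$ with $n=\min\{T,\Omega(Z^{1/16})\}$, whatever the horizon.

\section{Conclusion}

We determined the optimal worst-case payments for approximate truthfulness in heterogeneous FedSGD. A client can manipulate her future payments as well as the model, and this makes the cost doubly exponential for every rule. The squared-norm rule is optimal for Lipschitz rewards once its coefficients account for this effect.

Our hard instances have exact gradients. We have not shown that the same bounds hold when sampling noise is guaranteed to be nondegenerate, or when injected noise must be Gaussian. Such restrictions, or extra queries by the server, are possible routes to cheaper mechanisms.

\appendix
\section*{Summary of supplementary materials}
\begin{itemize}
\item Appendix~\ref{app:lower} builds the hard instances for all four settings and proves Theorem~\ref{thm:lower}.
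\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:main} completes the selfish case and proves Theorem~\ref{thm:main}.
\item Appendix~\ref{app:long} proves Theorem~\ref{thm:long}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has three steps.
\begin{itemize}
\item Claims~\ref{cl:cutoff} and~\ref{cl:valid} construct a family of transcripts, each of which is truthful in many instances.
\item Claim~\ref{cl:moves} finds deviations that turn one transcript of the family into another.
\item Claim~\ref{cl:ladder} chains the resulting incentive constraints.
\end{itemize}
Throughout, $n$ is as in Theorem~\ref{thm:main}.

\subsection{The instances}

\begin{claim}[Localization]\label{cl:cutoff}
There is an absolute constant $K\ge1$ with the following property. Let $D>0$ and $0<\omega\le1/2$. Suppose that $\phi(0)=0$, $\norm{\nabla\phi(0)}\le2\lambda D$, and $\nabla\phi$ is $\lambda$-Lipschitz. Then there is a function $\tilde\phi$ that equals $\phi$ on a neighborhood of $\{\norm v\le(1-\omega)D\}$ and has compact support in $\{\norm v<D\}$, such that $\nabla\tilde\phi$ is $(K\lambda/\omega^2)$-Lipschitz and bounded by $K\lambda D/\omega$.
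\end{claim}
\begin{proof}
Fix an infinitely differentiable $\chi_0:\RR\to[0,1]$ that is $0$ below $1/4$ and $1$ above $3/4$. Put $\chi(v)=\chi_0((D-\norm v)/(\omega D))$. It is constant for $\norm v\le D/2$, so its gradient and Hessian have norms $O((\omega D)^{-1})$ and $O((\omega D)^{-2})$. On the ball of radius $D$ we have $\norm{\nabla\phi}\le3\lambda D$ and $|\phi|\le3\lambda D^2$. The product rule gives both bounds for $\tilde\phi=\chi\phi$.
\end{proof}

Set
\[
\gamma=\gamma_T,\quad \alpha=1-\frac hH,\quad \mu=\frac{\Delta}{4K},\quad
k=\frac{\mu\gamma}N,\quad r=\frac{\gamma S_T}8,\quad w=\mu r .
\]
For $t\le T$ let $r_t=\alpha^{T-t}r$ and $w_t=\mu r_t$, and let $r_{T+1}=r$. We will use that $\mu\le\Delta\le h$, that $k\le1/N$, and that $1-\gamma_th\ge\alpha\ge\Delta/H$.

Define $G_1,\dots,G_{T+1}$ by $G_T=S_T/2$ and $G_{t+1}=(1-\gamma_th)G_t$. Then $G_1\le G/2$. Fix a unit vector $\e$, and place the origin so that $\theta_1=G_1\e/h$. Gradient descent on $Q(\theta)=\frac h2\norm\theta^2$ visits the points $\bar\theta_t=G_t\e/h$. They lie in order on a ray, with consecutive distances $\gamma_tG_t\ge\gamma G_T=4r$.

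Fix an $\eps$-BIC rule with $\sum_jp_j\ge0$. On the transcript in which everyone sends $h\bar\theta_t$, some client has a nonnegative payment. Call her $i$.

A \emph{state} is a tuple $x=(x_1,\dots,x_T)$ of vectors with $\norm{x_t}\le w_t$. For noisy strategies we take all $x_t$ to be multiples of $\e$. In the transcript $\mathbf m(x)$, client $i$ sends $h\theta_t+x_t$ and the others send $h\theta_t$. There is one exception: when $n=T-1$, every client sends $h\theta_T+x_T/N$ in round $T$. In both cases the iterates obey
\begin{equation}\label{eq:dyn}
\theta_{t+1}(x)=(1-\gamma_th)\theta_t(x)-\gamma_tx_t/N .
\end{equation}
By induction,
\begin{equation}\label{eq:close}
\norm{\theta_t(x)-\bar\theta_t}\le\frac w{hN}\le\frac r2 .
\end{equation}
Hence the balls of radius $r_t$ around $\theta_t(x)$, for $1\le t\le T+1$, are disjoint.

Given $x$, we build objectives from \emph{local functions} $\phi_1,\dots,\phi_{T+1}$. Each vanishes at $0$ and has a $\mu$-Lipschitz gradient. We require $\nabla\phi_t(0)=x_t$ for $t\le T$, and $\norm{\nabla\phi_{T+1}(0)}\le w$. Localize $\phi_t$ with $D=r_t$ and $\omega=1/2$, and put
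\begin{equation}\label{eq:inst}
F_i(\theta)=Q(\theta)+\sum_{t=1}^{T+1}\tilde\phi_t\bigl(\theta-\theta_t(x)\bigr),\qquad F_j=Q\quad(j\ne i).
\end{equation}
When $n=T-1$, we instead require $\nabla\phi_T(0)=x_T/N$, and we include the $T$-th summand in every client's objective. Unless stated otherwise, $\phi_1,\dots,\phi_T$ are linear and $\phi_{T+1}=0$.

Each $\mathcal D_j$ is a point mass. A single loss serves all these instances: let $z$ range over the objectives we use and put $f(\theta;z)=z(\theta)$.

\begin{claim}[Validity]\label{cl:valid}
The objectives~\eqref{eq:inst} form an instance whose truthful transcript is $\mathbf m(x)$.
\end{claim}
\begin{proof}
The summands have disjoint compact supports and $\Delta$-Lipschitz gradients, so their sum has a $\Delta$-Lipschitz gradient. Since $h-\Delta=m$ and $h+\Delta\le H$, every objective is $m$-strongly convex and $H$-smooth. The gradients at $\theta_t(x)$ are the messages of $\mathbf m(x)$, and all variances are zero. Also, $\norm{\nabla F(\theta_1)}\le G_1+w\le2G_1\le G$.

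Outside the balls, all objectives agree. On the $t$-th ball, each of $\nabla F_1,\dots,\nabla F_N,\nabla F$ has the form $\nabla Q+c\nabla\tilde\phi_t$ with $c\in[0,1]$. Using $hr\le G_T/4$ and $G_t\le G_Tr/r_t$, we have there
\[
\norm{\nabla Q}\le G_t+\frac{3hr}2\le\frac{3G_T}{2}\cdot\frac r{r_t},
\qquad
\norm{\nabla\tilde\phi_t}\le\Delta r_t\le\frac{G_T}4\cdot\frac{r_t}r .
\]
The squared norms therefore differ by at most $(\frac34+\frac1{16})G_T^2\le\zeta^2$.
\end{proof}

\subsection{The deviations}

Define
\[
P(x)=\begin{cases}
p_i(\mathbf m(x))&\text{for Lipschitz rewards},\\
p_i(\mathbf m(x))+Q(\theta_{T+1}(x))&\text{for selfish rewards},
\end{cases}
\]
and
\[
\ell=\begin{cases}
L\gamma/N&\text{for Lipschitz rewards},\\
w\gamma/N&\text{for selfish rewards and directional strategies},\\
w\gamma k&\text{for selfish rewards and noisy strategies}.
\end{cases}
\]
The value $P(x)$ depends only on the state. We may therefore choose a different instance with transcript $\mathbf m(x)$ for each incentive constraint.

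\begin{claim}[Two moves]\label{cl:moves}
Let $x$ be a state, $t\le n$, $\norm{x_t}\le w_t/2$ and $0<\eta\le w_t/2$. In each case below there is a random state $x'$, taking at most two values, with $\E\norm{x'_t}^2\le\norm{x_t}^2+\eta^2$ and the following further properties.
\begin{enumerate}
\item[(a)] If $t<n$ and $\norm{x_{t+1}}>w_{t+1}/2$, then only coordinates $t$ and $t+1$ change, and
\[
\norm{x'_{t+1}}=\norm{x_{t+1}}-k\eta,\qquad \E P(x')\ge P(x)-\eps .
\]
\item[(b)] If $t=n$, then the coordinates before $n$ do not change, and $\E P(x')\ge P(x)+\ell\eta-\eps$.
\end{enumerate}
\end{claim}
\begin{proof}
Client $i$ adds a vector $u$ of length $\eta$ to her message in round $t$ and is otherwise truthful. For noisy strategies, $u=\pm\eta\e$ with a fair sign. For directional strategies, $u$ is a fixed vector orthogonal to her gradient, with its sign chosen so that $\inner u{x_t}\le0$. Both deviations are permitted. The vector $x_t'=x_t+u$ has norm at most $w_t$ and satisfies the second-moment bound. The next iterate is displaced by $\delta=-\gamma_tu/N$.

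\emph{Steering the next message.} Suppose $t<T$. Let $y$ be any vector of length $k\eta$, parallel to $\e$ in the noisy case. Note that $\norm y\le\mu\norm\delta$. Define
\[
q(v)=\frac{\inner y\e}{2\norm\delta}\,\inner v\e\,|\inner v\e|\quad\text{(noisy)},
\qquad
q(v)=\frac{\norm y}{2\norm\delta}\,\inner v{Uv}\quad\text{(directional)},
\]
where $U$ is a reflection, or the identity, taking $\delta/\norm\delta$ to $y/\norm y$. In both cases $\nabla q$ is $\mu$-Lipschitz, $\nabla q(0)=0$, and $\nabla q(\delta)=y$ for every possible value of $\delta$. Adding $q$ to $\phi_{t+1}$ thus leaves the truthful transcript unchanged, but shifts the local gradient after the deviation by $y$.

By induction on $s>t$, the displacement of the $s$-th iterate is at most
\[
\gamma_t\eta/N+\gamma_tk\eta\le\gamma_t\eta\le r_t/2\le r_s/2 .
\]
Indeed, within this distance the localization has no effect, and after round $t+1$ each step multiplies the displacement by $1-\gamma_sh$. The deviation therefore produces the transcript $\mathbf m(x')$, where $x'_{t+1}=x_{t+1}+y$ and later coordinates are unchanged. The exception is $t=n=T-1$, where all clients share $\phi_T$ and so $x'_T=x_T+Ny$.

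\emph{The incentive constraint.} Let $\delta_*$ be the displacement of the final model. Since the rule is $\eps$-BIC,
\[
\E P(x')\ge P(x)+\Gamma-\eps,
\]
where $\Gamma$ is the expected increase of $R_i$ for Lipschitz rewards, and $\Gamma=-\E\phi_{T+1}(\delta_*)$ for selfish rewards.

For (a), take $y=-k\eta\,x_{t+1}/\norm{x_{t+1}}$ and note that $k\eta<\norm{x_{t+1}}$. Use $R_i=0$ or $\phi_{T+1}=0$, so that $\Gamma=0$.

For (b) with $n=T$, we have $\delta_*=-\gamma u/N$. Each of the following choices gives $\Gamma=\ell\eta$:
\begin{itemize}
\item $R_i(\theta)=L\norm{\theta-\theta_{T+1}(x)}$ for noisy strategies and Lipschitz rewards;
\item $R_i(\theta)=-L\inner u\theta/\eta$ for directional strategies and Lipschitz rewards;
\item $\phi_{T+1}(v)=w\inner uv/\eta$ for directional strategies and selfish rewards.
\end{itemize}

For (b) with $n=T-1$, choose the sign of $y$ so that $\inner y{x_T}\le0$. The vectors $x_T$ and $Ny$ are collinear and have norms at most $w$, so $\norm{x'_T}\le w$. Now $\delta_*=(1-\gamma h)\delta-\gamma y$ has mean $-\gamma y$. Taking $\phi_{T+1}(v)=w\inner yv/\norm y$ gives $\Gamma=w\gamma k\eta=\ell\eta$.
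\end{proof}

\subsection{Chaining the constraints}

Move (b) forces $P$ upward, but it slowly pushes $x_n$ toward the boundary. Move (a) pulls a coordinate back, at the expense of a much slower drift in the coordinate before it. Only the first coordinate cannot be restored.

\begin{claim}[Growth of payments]\label{cl:ladder}
Let $\beta=\alpha k/6$ and $\eps_0=\beta\ell w_n/3$. Then
\begin{align}
\sup_xP(x)-P(0)&\ge\frac{\eps}{4\beta^2}\Bigl(\frac{\eps_0}\eps\Bigr)^{2^n}&&\text{if }0<\eps\le\eps_0,\label{eq:deep}\\
\sup_xP(x)-P(0)&\ge\frac{\ell^2w_n^2}{36\eps}&&\text{if }0<\eps\le\ell w_n/6.\label{eq:shallow}
\end{align}
\end{claim}
\begin{proof}
For~\eqref{eq:deep}, set $\eta_t=\beta w_t(\eps/\eps_0)^{2^{n-t}}$ for $t\le n$. Then $\eta_t\le w_t/2$. Since $w_t=\alpha w_{t+1}$,
\[
\ell\eta_n=3\eps,\qquad k\eta_tw_{t+1}=6\eta_{t+1}^2\quad(t<n).
\]
Define the potential
\[
\Phi(x)=\eps\sum_{t=1}^n\frac{\norm{x_t}^2}{\eta_t^2}.
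\]
Let $x$ be a state with $\norm{x_1}\le w_1/2$. Let $t\le n$ be the largest index such that $\norm{x_s}\le w_s/2$ for all $s\le t$. Apply Claim~\ref{cl:moves} in round $t$ with $\eta=\eta_t$.

If $t=n$, then in expectation $P$ rises by at least $2\eps$ and $\Phi$ rises by at most $\eps$. If $t<n$, then $\norm{x_{t+1}}>w_{t+1}/2$, and
\[
\norm{x_{t+1}}^2-\norm{x'_{t+1}}^2=k\eta_t\bigl(2\norm{x_{t+1}}-k\eta_t\bigr)\ge\tfrac12k\eta_tw_{t+1}=3\eta_{t+1}^2 .
\]
So in expectation $\Phi$ falls by at least $3\eps-\eps=2\eps$, while $P$ falls by at most $\eps$. In both cases some value of $x'$ satisfies
\[
P(x')-\Phi(x')\ge P(x)-\Phi(x)+\eps .
\]

Start at $x=0$ and repeat this step as long as $\norm{x_1}\le w_1/2$. If the process never stops, then $P$ is unbounded above, because $\Phi\ge0$. Otherwise it stops at a state with
\[
P(x)-P(0)\ge\Phi(x)\ge\frac{\eps w_1^2}{4\eta_1^2}=\frac{\eps}{4\beta^2}\Bigl(\frac{\eps_0}\eps\Bigr)^{2^n}.
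\]

For~\eqref{eq:shallow}, use only move (b), with $\eta=3\eps/\ell\le w_n/2$ and $\Phi(x)=\eps\norm{x_n}^2/\eta^2$. Stop when $\norm{x_n}>w_n/2$. The same argument gives the bound $\eps w_n^2/(4\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $n=T$ and $P(0)\ge0$. By Claim~\ref{cl:valid}, every $P(x)$ is the payment of a truthful client in some instance. Apply~\eqref{eq:deep}, using $\beta\le1/(6N)$ and
\[
\eps_0=\frac{\alpha\mu^2\gamma^3LS_T}{144N^2}.
\]
Both $\alpha$ and $\mu/m$ depend only on $H/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\norm X_{L^2}=(\E\norm X^2)^{1/2}$. We use the following standard fact. If $\varphi$ is $H$-smooth and $\lambda$-strongly convex, with $\lambda\ge0$, and $\gamma\le1/H$, then $\theta\mapsto\theta-\gamma\nabla\varphi(\theta)$ is $(1-\gamma\lambda)$-Lipschitz. Indeed, this map is the gradient of a convex, $(1-\gamma\lambda)$-smooth function.

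\begin{claim}[Truthful gradients]\label{cl:B}
In the truthful run, $\norm{\nabla F_j(\theta_t)}_{L^2}\le\norm{g_j(\theta_t)}_{L^2}\le B$ for all $j$ and all $t\le T+1$.
\end{claim}
\begin{proof}
Let $\theta^*$ minimize $F$. We have $\norm{\theta_1-\theta^*}\le G/m$ and
\[
\norm{\theta_{t+1}-\theta^*}_{L^2}\le(1-\gamma_tm)\norm{\theta_t-\theta^*}_{L^2}+\gamma_t\sigma .
\]
Hence $\norm{\nabla F(\theta_t)}_{L^2}\le(H/m)\max\{G,\sigma\}$. Assumption~\ref{ass} and the variance bound finish the proof.
\end{proof}

Let $\theta'_t$ be the iterates when only client $i$ deviates, coupled to the truthful run by using the same samples. Put
\[
u_t=m_t^i-g_i(\theta_t'),\qquad \eta_t=\norm{u_t}_{L^2},\qquad
s_t=\frac1N\sum_{l<t}\eta_l,\qquad \psi(s)=4Bs+s^2 .
\]

\begin{claim}[Effect of a deviation]\label{cl:effect}
We have $\norm{\theta'_t-\theta_t}_{L^2}\le s_t/H$. Under rule~\eqref{eq:rule}, the deviation lowers $\E p^i_t$ by at most $C_t(\psi(s_t)-\eta_t^2)$.
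\end{claim}
\begin{proof}
For fixed samples the truthful update is $1$-Lipschitz, and the deviation adds $-\gamma_tu_t/N$. This gives the first bound. Consequently $\norm{g_j(\theta'_t)-g_j(\theta_t)}_{L^2}\le s_t$ for every $j$. Claim~\ref{cl:B} and Cauchy--Schwarz give
\[
-2Bs_t\le\E\norm{g_j(\theta_t')}^2-\E\norm{g_j(\theta_t)}^2\le2Bs_t+s_t^2 .
\]
In both action spaces $\E\inner{u_t}{g_i(\theta_t')}\ge0$, so $\E\norm{m_t^i}^2\ge\E\norm{g_i(\theta'_t)}^2+\eta_t^2$. Substitute these bounds into~\eqref{eq:rule}.
\end{proof}

Given $n$ and $W_{n+1}>0$, define for $t=n,\dots,1$
\begin{equation}\label{eq:coeff}
\eps_t=2^{t-n-1}\eps,\quad
v_t=\frac{4B^2W_{t+1}}{N^2\eps_t},\quad
C_t=W_{t+1}\Bigl(v_t+\frac2{N^2}\Bigr),\quad
W_t=2W_{t+1}+C_t .
\end{equation}
For Theorem~\ref{thm:upper} we take $n=T$ and $W_{T+1}=L/(4BH)$.

\begin{claim}[Backward induction]\label{cl:back}
Let $\eta_t^*=N\eps_t/(2BW_{t+1})$. Then
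\[
W_{n+1}\psi(s_{n+1})+\sum_{t=1}^nC_t\bigl(\psi(s_t)-\eta_t^2\bigr)
\le\eps-\sum_{t=1}^n\eps_t\Bigl(\frac{\eta_t}{\eta_t^*}-1\Bigr)^2,
\]
and $\sum_{t\le n}C_t\le W_{n+1}(3+2v_n)^{2^n-1}$. For fixed $n,B,W_{n+1}$ and $\eps\le1$, we also have $\sum_{t\le n}C_t=O(Z+Z^{2^n-1})$.
\end{claim}
\begin{proof}
Since $\psi(s_{t+1})\le2\psi(s_t)+4B\eta_t/N+2\eta_t^2/N^2$,
\begin{align*}
W_{t+1}\psi(s_{t+1})+C_t\bigl(\psi(s_t)-\eta_t^2\bigr)
&\le W_t\psi(s_t)+W_{t+1}\Bigl(\frac{4B\eta_t}N-v_t\eta_t^2\Bigr)\\
&=W_t\psi(s_t)+\eps_t-\eps_t\Bigl(\frac{\eta_t}{\eta^*_t}-1\Bigr)^2 .
\end{align*}
Sum over $t$, and use $s_1=0$ and $\sum_t\eps_t\le\eps$.

Next, $W_t\le(3+v_t)W_{t+1}$, so $v_{t-1}=2v_tW_t/W_{t+1}\le2v_t(3+v_t)$. This implies $3+2v_{t-1}\le(3+2v_t)^2$. Therefore
\[
\sum_tC_t\le W_1\le W_{n+1}\prod_t(3+2v_t)\le W_{n+1}(3+2v_n)^{2^n-1}.
\]
As $v_n=8B^2W_{n+1}Z$, this proves the last assertion for $Z\ge1$. For $Z\le1$, the same recursions give $v_t=O(Z)$ and $W_t=O(1)$, so $C_t=O(Z+N^{-2})=O(Z)$.
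\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Budget balance is immediate from~\eqref{eq:rule}. A deviation raises the expected reward by at most $Ls_{T+1}/H\le W_{T+1}\psi(s_{T+1})$. By Claims~\ref{cl:effect} and~\ref{cl:back}, it raises the expected utility by at most $\eps$.

If it does not lower the expected utility, then $\eps_t(\eta_t/\eta_t^*-1)^2\le\eps$ for every $t$. Hence
\[
\eta_t\le\frac{2\eps}{\eps_t}\,\eta^*_t=\frac{N\eps}{BW_{t+1}}\le\frac{4HN\eps}L .
\]
Finally, under truthful play Assumption~\ref{ass} gives $\E p_t^i\le(2\zeta^2+\rho^2)C_t$. The cost bound follows from Claim~\ref{cl:back}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bounds.}
In all four settings, $\ell$ and $\beta$ are $\Theta(1/N)$, $w_n=\Theta(1)$, and $\eps_0=\Theta(N^{-2})$. For $\eps\le c/N$ with $c$ small, \eqref{eq:shallow} gives $\sup P-P(0)=\Omega(Z)$. For $\eps\le\eps_0$, \eqref{eq:deep} gives $\Omega(Z^{2^n-1})$. For $\eps>\eps_0$ we have $Z^{2^n-1}=O(Z)$. Together these prove the result for Lipschitz rewards.

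For selfish rewards we must subtract the change in $Q(\theta_{T+1}(x))$, which is $O(1/N)$ by~\eqref{eq:close}. Since $1/N\le cZ$, this is at most half of the bound when $c$ is small enough.

\paragraph{Upper bounds with $n=T$.}
For Lipschitz rewards, use the rule of Theorem~\ref{thm:upper} and the last part of Claim~\ref{cl:back}. For selfish rewards, convexity and Claim~\ref{cl:B} give
\begin{equation}\label{eq:selfish}
\E\bigl[F_i(\theta_{T+1})-F_i(\theta'_{T+1})\bigr]\le Bs_{T+1}/H .
\end{equation}
So the same proof applies with $L=B$.

\paragraph{Upper bound for noisy strategies and selfish rewards.}
Let $J(v)=2\norm v^2+(\zeta+\sigma)\norm v$. In the last round, use the budget-balanced charge
\[
p_T^i=\frac{\gamma_T}N\Bigl[J(m_T^i)-\frac1{N-1}\sum_{j\ne i}J(m_T^j)\Bigr].
\]
We first show that truthfulness is optimal in this round. Condition on the earlier rounds and on the client's choice $(a,b)$. Let $g=g_i(\theta_T')$, let $\bar g$ be the average of all the true stochastic gradients, and put $\tilde\theta=\theta_T'-\gamma_T\bar g$. By convexity and the independence of $\xi$, deviating raises the expected reward by at most
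\[
\frac{\gamma_T(a-1)}N\,\E\inner{\nabla F_i(\tilde\theta)}g .
\]
Let $M=\norm{\nabla F_i(\theta'_T)}\le\E\norm g$. Let $Y=\frac1N\sum_{j\ne i}\norm{g_j(\theta_T')-\nabla F_j(\theta_T')}$, which is independent of $g$ and has mean at most $\sigma$. Since $\norm{\nabla F(\theta'_T)}\le M+\zeta$,
\[
\norm{\nabla F_i(\tilde\theta)}\le M+\norm{\bar g}\le3M+\zeta+\norm g+Y .
\]
It follows that $\E\inner{\nabla F_i(\tilde\theta)}g\le4\E\norm g^2+(\zeta+\sigma)\E\norm g$. On the other hand, Jensen's inequality and $a^2-1\ge2(a-1)$ give
\[
\E J(ag+b\xi)-\E J(g)\ge(a-1)\bigl(4\E\norm g^2+(\zeta+\sigma)\E\norm g\bigr).
\]
The extra charge covers the gain. We may therefore assume $\eta_T=0$, so that $s_{T+1}=s_T$.

As in Claim~\ref{cl:effect}, earlier deviations lower $\E p_T^i$ by at most
\[
\frac{\gamma_T}N\bigl(2\psi(s_T)+2(\zeta+\sigma)s_T\bigr)\le\frac{3\psi(s_T)}{2H},
\]
where we used $\zeta+\sigma\le2B$. Together with~\eqref{eq:selfish}, the gain from the reward and the last payment is at most $2\psi(s_T)/H$.

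In rounds $t\le T-1$, use~\eqref{eq:rule} and~\eqref{eq:coeff} with $n=T-1$ and $W_T=2/H$. By Claim~\ref{cl:back}, the whole rule is $\eps$-BIC and these rounds cost $O(Z+Z^{2^n-1})$. The last round costs $O(1/N)=O(Z)$. \qed

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

Run the construction of Appendix~\ref{app:lower} for Lipschitz rewards and directional strategies, with $n$ in place of $T$ and with any fixed client $i$. In particular, $\gamma=\gamma_n$ and $\ell=L\gamma/N$. Omit the local function $\phi_{n+1}$. We add one state coordinate that governs all later rounds, and we modify move (b) so that its displacement of the model persists.

\paragraph{The later rounds.}
Put
\[
D=\norm{\bar\theta_n}-2r,\qquad \omega=r/D,\qquad \mu'=\mu\omega^2,\qquad w'=\mu'D\le w .
\]
Since $\norm{\bar\theta_n}=4r/(\gamma h)$, we have $D\ge S_n/(4h)$ and $\gamma h/4\le\omega\le1/2$.

A state now also contains a vector $x_*\perp\e$ with $\norm{x_*}=w'$. In rounds $t>n$, client $i$ sends $h\theta_t+x_*$ and the others send $h\theta_t$. Equations~\eqref{eq:dyn} and~\eqref{eq:close} continue to hold, with $x_t=x_*$ and with $\bar\theta_t$ continuing gradient descent on $Q$. Hence $\norm{\theta_t(x)}\le D-r$ for every state and every $t>n$. These iterates lie on the line through $o=-x_*/(hN)$ in the direction $v=\theta_{n+1}(x)-o$.

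Let $A$ be any symmetric matrix with $\norm A\le\mu'$ and $Av=0$. Take the quadratic that vanishes at the origin and has gradient $x_*+A(\theta-o)$. Localize it with parameters $D$, $\omega$ and $\lambda=\mu'$, and add it to $F_i$. Its support misses the other balls, and its gradient is $\Delta$-Lipschitz and bounded by $\Delta r$. On its support, $\norm{\nabla Q}\le G_n$. The proof of Claim~\ref{cl:valid} therefore applies, and the truthful transcript is $\mathbf m(x)$ because $Av=0$. With $A=0$, move (a) works as before and leaves $x_*$ unchanged.

\begin{claim}[A lasting deviation]\label{cl:last}
The conclusion of Claim~\ref{cl:moves}(b) holds for the extended states if, in addition, $\eta\le(\mu')^2w'\gamma/(24hN)$.
\end{claim}
\begin{proof}
By~\eqref{eq:close} and $w\le\alpha G_n/4$, we have $\norm{v-\bar\theta_{n+1}}\le w/h\le\norm{\bar\theta_{n+1}}/4$. Since $x_*\perp\bar\theta_{n+1}$, the cosine of the angle between $x_*$ and $v$ is at most $1/3$ in absolute value. Let $\pi$ be the unit vector along the component of $x_*$ orthogonal to $v$. For $t>n$, the truthful gradient of client $i$ is
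\[
g_t=h(\theta_t(x)-o)+(1-1/N)x_* .
\]
Thus $\inner\pi{g_t}\ge w'/3$. Also, $\norm{g_t}\le hD+w'\le2hD$.

As $d\ge5$, there is a unit vector $\nu$ orthogonal to $\e$, $\theta_n(x)$, $x_n$ and $x_*$. It is then also orthogonal to $v$, $\pi$ and every $g_t$. Note that $\eta\le w'$, and set
\[
A=\mu'(\pi\nu^\top+\nu\pi^\top),\qquad
x_n'=x_n+\eta\nu,\qquad
x_*'=\sqrt{1-(\eta/w')^2}\;x_*+\eta\nu .
\]
Leave the other coordinates unchanged. Then $\norm A=\mu'$ and $Av=0$. Moreover, $x'$ is a state and $\norm{x_n'}^2=\norm{x_n}^2+\eta^2$.

In the instance given by $x$ and $A$, let client $i$ send her messages from $\mathbf m(x')$. We check that this is a directional strategy. In round $n$ she adds $\eta\nu$, which is orthogonal to her gradient. For $t>n$, by~\eqref{eq:dyn}, the displacement $\delta_t=\theta_t(x')-\theta_t(x)$ is a convex combination of $-\gamma\eta\nu/N$ and $-(x_*'-x_*)/(hN)$. Since $\norm{x_*'-x_*}\le2\eta$,
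\begin{equation}\label{eq:last}
-\inner\nu{\delta_t}\ge\gamma\eta/N,\qquad\norm{\delta_t}\le\eta/h .
\end{equation}
Her true gradient is $g_t'=g_t+h\delta_t+A\delta_t$, and she adds $u_t=x_*'-x_*-A\delta_t$ to it. We have
\begin{align*}
-\inner{A\delta_t}{g_t}&=-\mu'\inner\nu{\delta_t}\inner\pi{g_t}\ge\frac{\mu'w'\gamma\eta}{3N},\\
\inner{x_*'-x_*}{g_t}&\ge-\frac{\eta^2}{w'}\norm{g_t}\ge-\frac{2h\eta^2}{\mu'},\\
|\inner{u_t}{g_t'-g_t}|&\le3\eta\cdot2\eta\le\frac{6h\eta^2}{\mu'} .
\end{align*}
Combining these estimates and using the bound on $\eta$ gives $\inner{u_t}{g_t'}\ge0$, as required.

Finally, take $R_i(\theta)=-L\inner\nu\theta$. By~\eqref{eq:last} at $t=T+1$, the deviation raises the reward by at least $\ell\eta$. Hence $P(x')\ge P(x)+\ell\eta-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The proof of~\eqref{eq:deep} uses move (b) only with $\eta=3\eps/\ell$. This value meets the condition of Claim~\ref{cl:last} when
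\[
\eps\le\frac{L\gamma^2(\mu')^3D}{72hN^2}.
\]
Recall that $\mu'\ge\mu(\gamma h/4)^2$ and $D\ge S_n/(4h)$. For $c$ small enough in terms of $H/m$, the number $\bar\eps_n$ is therefore below both this threshold and $\eps_0$.

Start from a state with $x_1=\dots=x_n=0$ and any $x_*$, and repeat the proof of~\eqref{eq:deep} with the same potential. The supremum of client $i$'s truthful payments exceeds her payment at the starting state by at least $N^2\eps(\bar\eps_n/\eps)^{2^n}$. If a budget-balanced rule has cost $C$, all these payments lie in $[-(N-1)C,\,C]$. Hence $NC\ge N^2\eps(\bar\eps_n/\eps)^{2^n}$.
\end{proof}

\end{document}
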